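# Exponential Lower Bounds for Every Initialization of VSIDS-based SAT Solvers with Phase Saving and Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

The initialization problem asks for the starting variable order and polarities that minimize the runtime of a SAT solver. We prove that its optimum can be exponential on structurally trivial formulas.

We consider solvers that learn 1UIP clauses without minimization or preprocessing, save phases, and restart within their first $R$ conflicts. They bump every variable met in conflict analysis, and branch by VMTF or by VSIDS with any decay, exact arithmetic, and initial scores less than one bump apart. We construct minimally unsatisfiable formulas with $n$ variables, pathwidth at most $\log_2R+12$, and linear-size resolution refutations, on which these solvers need $2^{\Omega(n/R)}$ conflicts *from every initialization*. For fixed $R$, a frozen order refutes the same formulas in $O(n)$ conflicts if no clause is deleted.

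At pathwidth $O(R/\varepsilon)$, the lower bound rises to $2^{(1-\varepsilon)n}$. If restarts recur every $R$ conflicts, related formulas need $2^{\Omega(n/(Rq^2))}$ conflicts despite $q$ arbitrary re-initializations. On a satisfiable variant, $O(R)$ wrong polarities defeat every initial order. No complexity assumption is used.

## 1. Introduction

Conflict-driven clause-learning (CDCL) solvers polynomially simulate resolution when an oracle makes all their decisions (Pipatsrisawat & Darwiche, 2011). In practice, decisions are made by cheap heuristics such as VSIDS (Moskewicz et al., 2001), variable move-to-front (VMTF; see Biere & Fröhlich, 2015), and phase saving (Pipatsrisawat & Darwiche, 2007). Machine learning offers a compromise: consult an expensive predictor once, or occasionally, and leave the rest to the cheap heuristics.

**The Initialization Problem.** Duan et al. (2020) formulated the one-shot version of this idea as the problem of choosing the initial order and polarities so as to minimize runtime. They proposed a solution based on Bayesian moment matching (BMM) and reported substantial speedups. Later work uses neural networks for the same purpose (Wang et al., 2024; Eriksson et al., 2026). This raises the question of how far such methods can go. Would a *perfect* initializer let a standard solver find short proofs, at least on formulas with very simple structure?

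**A Limit on All Initializers.** We show that it would not, in the solver model of Section 2. Our basic formulas have bounded pathwidth and no redundant clause, so they contain no part that is hard for resolution. They consist of several easy subproblems, some of which share variables. Solving one subproblem raises the scores of the shared variables. The solver then attacks the next one in an order that forces it to enumerate all their values, and each new conflict preserves that order.

### 1.1. Contributions

Items 1–4 concern the *monotone solvers* of Section 2, which use phase saving and unminimized 1UIP learning, and which restart within their first $R$ conflicts.

1. **Every Initialization Fails.** On minimally unsatisfiable formulas of pathwidth at most $\log_2R+12$, every initialization leads to $2^{\Omega(n/R)}$ conflicts. For fixed $R$, a frozen order without clause deletion needs only $O(n)$. (Section 5.1)

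2. **Almost Exhaustive Search.** At pathwidth $O(R/\varepsilon)$, every initialization leads to $2^{(1-\varepsilon)n}$ conflicts. (Section 5.1)

3. **Repeated Guidance.** If restarts recur every $R$ conflicts, then $q$ re-initializations by an all-powerful oracle still leave $2^{\Omega(n/(Rq^2))}$ conflicts, on formulas with linear-size refutations. (Section 5.2)

4. **Nearly Correct Predictions.** There are satisfiable formulas on which polarities at Hamming distance $20R$ from a solution lead to exponential time under every initial order. (Section 5.3)

5. **Other Heuristics.** If we give up minimality and bounded pathwidth, and restarts recur every $R$ conflicts, the bound $2^{\Omega(n/R)}$ extends to arbitrary polarity rules, clause minimization, and a wider class of branching heuristics. (Section 5.4)

## 2. Monotone Solvers

**Problem Setup.** A solver maintains a clause database and a *trail* of literals. Each literal is either a decision or is propagated by a *reason* clause whose other literals are already false. Its *level* is the number of decisions up to and including it. The solver decides only when no clause is unit or false. The order of propagation is arbitrary.

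A false clause causes a *conflict*. Starting from that clause, the solver repeatedly takes the most recently assigned variable of the current clause, called the *pivot*, and resolves with its reason. It stops when one literal of the current level remains, learns this *1UIP clause*, and backjumps to the level at which the clause is unit. At level 0, the analysis continues to the empty clause and the run ends. We keep level-0 literals in learned clauses, which does not affect the search.

The conflict clause and the reasons resolved with it are *used* in the conflict. Their variables *take part* in it.

Learned clauses that are not reasons may be deleted at will. The solver may restart at any time after its first conflict. It *restarts early* if at most $R$ conflicts precede its first restart. It *restarts regularly* if it never has more than $R$ conflicts without a restart.

An *initialization* sets the variable order and stored polarities arbitrarily, and keeps the learned clauses. It begins a new *period* of the run. There is only one period unless we say otherwise.

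**Definition.** A solver is *monotone* if it obeys the following two rules.

- **(P) Phase saving.** Decisions use the stored polarity, and a variable's value is stored when it is unassigned. One exception is allowed. When a learned clause has at most two literals above level 0, the stored polarities of those variables may be reset arbitrarily before the next assignment.

- **(M) Monotone branching.** Say that $x$ *dominates* $z$ if, in the current period, $x$ has taken part in every conflict in which $z$ has, and also in a conflict before the first of these. If $z$ has taken part in none, any conflict of $x$ suffices. The solver never decides $z$ while a variable dominating it is unassigned.

The exception in (P) covers the posterior update on unit and binary clauses of Duan et al. (2020). All choices left open may be made with unlimited computation and full knowledge of the formula.

**Heuristics Covered.** Write VSIDS in the form where each conflict adds an increment to the score of every variable taking part, and the increments are nondecreasing. This includes every decay factor in $(0,1]$. Suppose the initial scores differ by less than the first increment, as the BMM scores in $[0.5,1]$ do when that increment is 1. If $x$ dominates $z$, then $x$ has received all the increments of $z$ and at least one more. Its score is therefore higher, and (M) holds.

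VMTF moves the variables taking part to the front of a queue and preserves their relative order. Here $x$ is ahead of $z$ after its extra conflict, and $z$ never moves without $x$. So (M) holds again.

## 3. Ring Formulas

We begin with a small example:

$$c_0\oplus c_1\oplus y_0=1,\qquad c_1\oplus c_2\oplus y_1=0,\qquad c_2\oplus c_3\oplus y_0=0,\qquad c_3\oplus c_0\oplus y_1=0.$$

The equations sum to $0=1$. Assigning $y_0$ and $y_1$ propagates nothing. If any $c_j$ is assigned next, propagation runs around the ring and ends in a conflict that involves every $y_i$.

In general, fix $m,k\ge1$ and $N\ge3$. There are $m$ variables called *selectors*. Each assignment $v\in\{0,1\}^m$ to them is a *cell*. The *guard* $G_v$ is the clause on all the selectors that is false exactly at $v$.

The cells are partitioned into *groups*. Each group has its own $kN$ *inputs* $y_{i,l}$, where $0\le i<N$ and $1\le l\le k$. Each cell has its own *ring variables* $c_j$, $j\in\mathbb Z_{2N}$. The variables of a cell are its ring variables and the inputs of its group. Its equations are

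$$c_j\oplus c_{j+1}\oplus\bigoplus_{l=1}^k y_{j\bmod N,\;l}=\begin{cases}1&j=0,\\0&j\ne0,\end{cases}\qquad j\in\mathbb Z_{2N}. \tag{1}$$

Equation $j$ has *position* $j\bmod N$. For $k=1$, this is the formula of Tseitin (1968) on a Möbius ladder.

Encode each equation of cell $v$ by its $2^{k+1}$ clauses, and add the literals of $G_v$ to each clause. The *ring formula* is the conjunction of these clauses over all cells.

**Proposition 1.** *A ring formula is minimally unsatisfiable and has a resolution refutation of length linear in its number of clauses. If each group has at most $p$ cells, its primal graph has pathwidth at most $m+k+4p$.*

All proofs are in the supplemental material, which follows the references.

## 4. How the Solver Loses Its Initialization

The lower bounds follow from three observations, made precise in Lemmas 1–3.

**Selectors Move to the Front.** All selectors take part in the first conflict. At most $2R$ cells are involved in conflicts before the first restart. After that restart, the ring variables of all other cells are assigned only after the selectors.

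**Cells Are Solved One at a Time.** Once the selectors point to one of these other cells, phase saving keeps them there until every equation of the cell has been used. By then, all inputs of its group have been bumped. The ring variables of a second cell in the group have not.

**The Second Cell Is Enumerated.** In the second cell, all inputs are therefore assigned before any ring variable. Every conflict that bumps a ring variable then bumps all inputs too, so the order is never repaired. Each such conflict excludes at most one assignment to the inputs.

## 5. Results

### 5.1. A Single Initialization

**Theorem 1.** *Let $R\ge1$, $m=\lfloor\log_2R\rfloor+3$ and $k=1$, and let each group have two cells. The ring formula has $n\le m+20RN$ variables, $O(n)$ clauses, and pathwidth at most $\log_2R+12$. From every initialization, a monotone solver that restarts early needs at least $2^{N-1}$ conflicts to refute it.*

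A good order for these formulas does exist. The solver fails because it does not keep that order.

**Proposition 2.** *Fix $R$. The formulas of Theorem 1 have a variable order with the following property. A 1UIP solver that always decides the first unassigned variable and deletes no clauses meets $O(n)$ conflicts, whatever its polarities and restarts.*

With wider equations, the best initialization is barely better than exhaustive search.

**Theorem 2.** *Fix $R\ge1$ and $0<\varepsilon<1$. Take $m$ as in Theorem 1, a single group, and $k=\lceil32R/\varepsilon\rceil$. The ring formula has clause width and pathwidth $O(R/\varepsilon)$. For large $N$, from every initialization, a monotone solver that restarts early needs at least $2^{(1-\varepsilon)n}$ conflicts to refute it.*

### 5.2. Repeated Initialization

Some solvers periodically overwrite their scores with predictions (Selsam & Bjørner, 2019). We let the predictor see the whole solver state and choose when to intervene.

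**Theorem 3.** *For $R,q\ge1$ and $N\ge3$, there is a ring formula with $O(Rq^2N)$ variables and clauses and pathwidth $O(q+\log R)$ that has the following property. A monotone solver that restarts regularly and is re-initialized at most $q$ times needs at least $2^{N-1}$ conflicts to refute it.*

For fixed $R$, a budget of $n^{1/2-\varepsilon}$ calls to a perfect predictor can thus leave $2^{\Omega(n^{2\varepsilon})}$ conflicts on a formula with a linear-size refutation.

### 5.3. Satisfiable Instances

Take $k=1$, remove the cell $0^m$, and put each other cell $v$ in group $\lceil|v|/4\rceil$, where $|v|$ is its Hamming weight. The solutions of the resulting formula are exactly the assignments that set all selectors to 0.

**Theorem 4.** *Suppose the initial polarities set at least $20R$ selectors to 1. Then, for every initial order and all other polarities, a monotone solver that restarts early needs at least $2^{N-1}$ conflicts to satisfy this formula.*

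For fixed $R$ and $m=20R$, the pathwidth is constant, and a constant number of wrong polarities costs $2^{\Omega(n)}$ conflicts.

The errors can also be random. Take $m=\lceil\log_2\log_2N\rceil$, so that $n=O(N\log N)$ and the pathwidth is $O(\log n)$. Obtain the polarities from a solution by flipping each bit independently with any fixed probability $\eta>0$. For fixed $R$, at least $20R$ selectors are flipped with probability $1-o(1)$. Every order then needs $2^{\Omega(n/\log n)}$ conflicts, even an order chosen with knowledge of the errors.

### 5.4. Other Heuristics

Adapting a notion of Vinyals (2020), call a solver *conflict-rewarding* if it satisfies these conditions:

- Each learned clause is obtained from the conflict clause by resolving with reasons, each at most once.
- Each conflict *rewards* all variables of some set of clauses, chosen among the conflict clause and the reasons. The rewarded variables include those of the learned clause.
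- The solver never decides a variable that has not been rewarded while a rewarded one is unassigned.

Polarities are arbitrary, and clause minimization is allowed. The class includes the learning-rate heuristic LRB (Liang et al., 2016) with exact arithmetic and zero initial scores, when the initial order is used to break ties.

**Theorem 5.** *For each $R$, there are unsatisfiable formulas with $n$ variables, $O(n)$ clauses and resolution refutations of length $O(n)$ that have the following property. From every initialization, a conflict-rewarding solver that restarts regularly needs $2^{\Omega(n/R)}$ conflicts, as $n\to\infty$.*

Unlike ring formulas, these contain a redundant part that is hard for resolution.

### 5.5. Discussion of the Results

**Finite Precision.** The proofs apply (M) only when a selector dominates a non-selector, or an input dominates a ring variable. With monotone rounding, initial scores in $[0,1]$ and first increment 1, a dominating variable never has the lower score. Theorems 1–4 therefore also hold for floating-point VSIDS that breaks ties by index, if the numbering favours selectors, then inputs, then ring variables.

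**Scope.** Theorems 1–4 do not cover clause minimization, random decisions, LRB, or the variant of VSIDS that bumps only the learned clause. They also exclude initial scores large enough to override bumps, which Proposition 2 shows is necessary in the limit. None of our results covers preprocessing or Gaussian elimination. The results are worst-case bounds and are consistent with the observed benefits of initialization on benchmarks.

## 6. Related Work

The closest result is due to Vinyals (2020). He showed that conflict-rewarding heuristics, started from a random order, can take exponential time on formulas with short resolution proofs. His formulas lure the solver into a subformula that is hard for resolution. Theorem 5 borrows this idea and makes it work against every initial order, under regular restarts. Theorems 1–4 concern a narrower class of solvers and need no hard subformula. To our knowledge, they give the first superpolynomial lower bounds for VSIDS and VMTF on formulas of bounded treewidth, and the first separations of these heuristics from resolution that hold for every initialization.

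It is known that *imposing* a restriction on branching can cost an exponential factor (Järvisalo & Junttila, 2009; Janota, 2016; Mull et al., 2020). The enumeration in Lemma 3 is in that spirit. The new point is that a dynamic heuristic reaches the bad order from every start and cannot leave it. The hardness of automating resolution (Atserias & Müller, 2020) does not give such bounds, since our initializer may use unlimited computation.

On the positive side, CDCL with random decisions and frequent restarts simulates bounded-width resolution (Atserias et al., 2011). Samar et al. (2026) proved that a deterministic VSIDS configuration refutes the ordering principle in polynomial time. Singh et al. (2026) showed that small *proofdoors*, which generalize bounded pathwidth, guarantee short nondeterministic CDCL runs. By Theorem 1, the guarantees for bounded width and for small proofdoors do not carry over to monotone solvers that restart early.

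Eriksson et al. (2026) found that learned initial orders stop helping on harder instances, and suggested that the solver overwrites them. Theorem 1 and Proposition 2 show that overwriting can turn a linear number of conflicts into an exponential one.

## 7. Conclusion

For monotone solvers that restart early, even an exact solution of the initialization problem can leave almost exhaustive search on formulas of bounded pathwidth. Under regular restarts, a polynomial number of further interventions can be necessary to reach polynomial time. It remains open whether Theorem 1 holds without restarts or with clause minimization.

## Supplemental Material

### A. Proof of Proposition 1

Every variable of a cell occurs in exactly two of the equations (1), so they sum to $0=1$. Removing one equation leaves a path, which gives the following fact.

**(F0)** For any values of the inputs, any $2N-1$ equations of a cell have exactly two solutions in its ring variables. These are complementary, and both violate the remaining equation.

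*Minimality.* Given a clause of equation $j$ in cell $v$, falsify it and assign the other inputs arbitrarily. Take the solution of the other equations that has the chosen value of $c_{j+1}$. It violates equation $j$, so it also has the chosen value of $c_j$. The guards of the other cells are true. Hence only the given clause is false.

*Refutation.* For $1\le i\le N$, the equations at positions below $i$ sum to
$$c_0\oplus c_N\oplus c_i\oplus c_{i+N}=1.$$
Each such equation follows from the previous one and two equations of (1), by an implication on at most $k+6$ variables. By implicational completeness of resolution, each step takes $O(2^k)$ inferences. At $i=N$ the equation is $0=1$, and we have derived $G_v$. The guards are refuted in $2^m-1$ further steps.

*Pathwidth.* Keep the selectors in every bag, and treat the groups in turn. For each cell of the current group, keep $c_0$, $c_N$, and one moving variable on each of the two paths between them. At position $i$, add the $k$ inputs of that position and advance the moving variables one at a time. Every bag has at most $m+k+4p+1$ variables. ∎

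### B. Three Lemmas

Fix a run of a monotone solver on a ring formula, or on the formula of Section 5.3. Assume that the solver restarts regularly, or that it restarts early and has one period. We use two facts throughout.

**(F1)** Pivots occur in decreasing trail order. Every variable of the current clause is earlier on the trail than every pivot so far.

**(F2)** On one trail, the conflict clause and the reasons contain at most two different guards. Indeed, a guard in such a clause is false unless the clause is the reason of a selector, and that selector must be the last one assigned.

A conflict is *full* if all selectors take part in it. The *warm-up* of a period lasts from its beginning to the first restart after its first full conflict. If there is no such restart, the whole period is a warm-up. The first conflict of the run is full, so under either assumption each warm-up contains at most $R$ full conflicts.

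A cell $v$ is *dirty* if a clause containing $G_v$ is used in a warm-up conflict at some point in the run. Otherwise it is *clean*. By (F2),

$$\text{the number of dirty cells is at most }2R\text{ times the number of periods.} \tag{2}$$

A non-selector variable is *clean* if all cells to which it belongs are clean. A cell or equation is *used* when one of its original clauses is used.

**Lemma 1.** *Let $z$ be a clean variable.*

*(a) Every clause containing $z$ contains the guard of a cell to which $z$ belongs.*

*(b) Outside warm-ups, if $z$ is on the trail, then all selectors are assigned before it.*

*Proof.* We use induction along the run. Part (a) holds for the original clauses. As long as it holds, every conflict in which $z$ takes part is full and lies outside the warm-ups.

By (a), a propagation of $z$ comes after all selectors. When a warm-up ends, the trail contains no decisions. From then until the end of the period, each selector dominates $z$, because the warm-up contained a full conflict. By (M), a decision on $z$ also comes after all selectors. This proves (b).

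Suppose a newly learned clause contains $z$. By (b) and (F1), no selector was a pivot. Some used clause contains $z$, and its guard therefore survives in the learned clause. This preserves (a). ∎

In particular, suppose a used clause contains a ring variable of a clean cell $v$. That clause contains $G_v$ and is not the reason of a selector. So the conflict lies outside the warm-ups, and the trail sets the selectors to $v$.

Let $\sigma\in\{0,1\}^m$ record the value of each assigned selector and the stored polarity of each unassigned one. An *exit clause* for $v$ is a learned clause whose selector literals are all false at $v$ and which has at most one clean variable. The empty clause is an exit clause for every cell.

**Lemma 2.** *Let $v$ be a clean cell.*

*(a) Outside warm-ups, $\sigma$ can leave $v$ only after an exit clause for $v$ has been learned.*

*(b) By the time such a clause is learned, every equation of $v$ has been used.*

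*Proof.* (a) Decisions and unassignments do not change $\sigma$. There are two other possibilities.

First, a clause $D$ may propagate a selector against its stored polarity. All selector literals of $D$ are then false at $v$. By Lemma 1(b), $D$ has no clean variable. An original clause whose guard is false at $v$ contains clean ring variables, so $D$ is learned. It is therefore an exit clause.

Second, the exception in (P) may reset a selector of a learned clause $D$. This clause was false on the trail, so its selector literals are false at $v$. Its clean variables were assigned after that selector, and hence above level 0. There is at most one of them, so $D$ is again an exit clause.

(b) Let $D$ be an exit clause, and suppose some equation of $v$ is still unused. Set the selectors to $v$. Assign all other variables outside the ring of $v$ so that their literals in $D$ are false. The clause $D$ has at most one ring variable of $v$. By (F0), we can falsify that literal too, while satisfying every equation of $v$ except the unused one. This assignment satisfies all original clauses used so far and falsifies their consequence $D$, a contradiction. ∎

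**Lemma 3.** *Suppose the run has fewer than $2^{kN-1}$ conflicts. Let $u$ and $w$ be distinct clean cells of one group that are first used in the same period, with $u$ first. Up to the end of that period, the empty clause is not learned. If the inputs of the group are clean, no exit clause for $w$ is learned either.*

*Proof.* In this proof, "inputs" are those of the group, and "ring variables" are those of $w$.

We have $\sigma=u$ at the first use of $u$, and $\sigma=w$ at the first use of $w$. Both moments follow the warm-up. Let $t$ be the last conflict that uses $u$ before $w$ is first used. By Lemma 2, every equation of $u$ has been used by conflict $t$. So by then, every input has taken part in a conflict of this period, and no ring variable has taken part in any conflict.

We prove three statements by simultaneous induction over the rest of the period.

- **(A)** Every learned clause containing a ring variable contains all inputs.
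- **(B)** If the trail sets the selectors to $w$, then all inputs are assigned before any ring variable on it.
- **(C)** If a ring variable takes part in a conflict, then the used clauses that contain ring variables together contain all inputs.

*Step for (B).* A ring variable that is on the trail at conflict $t$ comes after selectors set to $u$. It is removed before the selectors can equal $w$. Now consider a ring variable assigned later.

- If it is decided, then every input dominates it by (C), so all inputs are assigned.
- If it is propagated by a learned clause, then all inputs are assigned by (A).
- If it is propagated by an original clause, then another ring variable is earlier on the trail, and (B) applies to that variable.

*Step for (C).* The trail sets the selectors to $w$. If a used learned clause contains a ring variable, (A) gives the claim. Assume that none does.

All assigned ring variables are on the current level. Otherwise, by (B), the trail before the last decision would assign all selectors, all inputs, and a ring variable. Propagation around the ring would then have produced a conflict before that decision.

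At most one clause of each equation is used. If the trail violates the equation, exactly one of its clauses is false and none is a reason. If the trail satisfies it, none is false, and only its last assigned variable can have its reason among them.

Suppose some equation of $w$ is not used in this conflict. Take a maximal arc of consecutive used equations. Its two end variables are distinct, and each occurs in exactly one used clause. Neither can be a pivot, so the learned clause has two literals of the current level. This is impossible for a 1UIP clause or the empty clause. Hence every equation is used, and (C) follows.

*Step for (A).* If the learned clause contains a ring variable, then no input was a pivot, by (B) and (F1). By (C), it contains all inputs.

*Counting.* Let $T$ be the set of input assignments that appear on the trail in conflicts of this period in which a ring variable takes part. Then $|T|<2^{kN-1}$. Let $\beta$ be any total assignment that sets the selectors to $w$ and whose inputs lie outside $T$. We claim that $\beta$ satisfies every clause learned up to the end of the period.

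We argue by induction on conflicts. The assignment $\beta$ satisfies the original clauses of all cells other than $w$. This settles every conflict in which no ring variable takes part.

In any other conflict, let $D$ be the current clause just after the last used clause containing a ring variable has entered the analysis. By (B) and (F1), no input has yet been a pivot. By (C), $D$ contains all inputs. It is false on the trail, whose inputs lie in $T$, so $\beta$ satisfies it. The remaining used clauses are learned or belong to other cells, so $\beta$ satisfies them too. The claim follows by soundness of resolution.

In particular, the empty clause is not learned. If the inputs are clean, an exit clause for $w$ contains at most one input. It can then be falsified with the selectors at $w$ under at least $2^{kN-1}$ input assignments. One of these lies outside $T$, contradicting the claim. ∎

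### C. Proofs of Theorems 1–4

In each proof, suppose that the run ends after fewer than $2^{kN-1}$ conflicts. In a refutation, Lemma 2(b) applied to the empty clause shows that every clean cell is used.

**Theorem 1.** There are $2^{m-1}$ groups, and $2R<2^{m-1}\le4R$. Each contributes $5N$ variables, so $n\le m+20RN$. Proposition 1 bounds the pathwidth by $m+9\le\log_2R+12$.

By (2), some group has two clean cells. Both are used, so Lemma 3 shows that the empty clause is not learned. This is a contradiction. ∎

**Theorem 2.** There are more than $4R$ cells, so at least two are clean. The same argument gives at least $2^{kN-1}$ conflicts, since the first conclusion of Lemma 3 does not require clean inputs. Moreover,
$$n=m+(k+2^{m+1})N\le m+(1+\varepsilon/2)kN.$$
Hence $kN-1\ge(1-\varepsilon)n$ for large $N$. The clause width is $m+k+2$, and Proposition 1 bounds the pathwidth. ∎

**Theorem 3.** Put $k=1$ and $g=2R(q+1)+1$. Let $2^m$ be the least power of two that is at least $g(2q+2)$. Divide the cells as evenly as possible into $g$ groups. Each group has between $2q+2$ and $4q+4$ cells, which gives the stated size and pathwidth.

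By (2), some group has no dirty cell, so its inputs are clean. Suppose three of its cells are first used in one period. Then $\sigma$ leaves the second of them after the warm-up and before the period ends. Lemma 2(a) requires an exit clause for that cell, and Lemma 3 forbids one.

So each period uses at most two cells of the group for the first time. The last period uses at most one, by Lemma 3, because it learns the empty clause. In total at most $2q+1$ cells of the group are used, a contradiction. ∎

**Theorem 4.** The run must end with $\sigma=0^m$. Each change of $\sigma$ alters at most two coordinates.

We first count the cells that $\sigma$ leaves during the warm-up. When an original clause propagates a selector, all selectors become assigned. So this happens at most once between successive backjumps, and at most $R+1$ times in the warm-up.

Any other departure from a cell $v$ is caused by a learned clause whose selector literals are all false at $v$. Then $v$ has already been used. Otherwise, an assignment that falsifies this clause and sets the selectors to $v$ would satisfy all used original clauses. Hence $v$ is dirty. By (2), $\sigma$ leaves at most $3R+1$ distinct cells during the warm-up.

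The successive record minima of $|\sigma|$ are attained at distinct cells and differ by at most two. So throughout the warm-up,
$$|\sigma|\ge20R-2(3R+1)\ge4(2R+1).$$

By (2), some group $a\in\{1,\dots,2R+1\}$ has no dirty cell. On its way to $0^m$ after the warm-up, $\sigma$ must visit and leave a cell of weight $4a$ or $4a-1$, and a cell of weight $4a-2$ or $4a-3$. Both belong to group $a$. By Lemma 2, both are used and both have exit clauses. Lemma 3 forbids an exit clause for the one that is first used later. ∎

### D. Proof of Proposition 2

Order the variables as follows: the selectors, then $c_0$ and $c_N$ of every cell, then the inputs by increasing position, then the rest.

The selectors are decided first. The induction of Lemma 1 therefore shows that they come first on every trail. It also shows that a clause with a non-selector variable consists of a guard $G_v$ and variables of $v$. So we may fix the cell $v$ chosen by the selectors and ignore the others.

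Write $y_i$ for its inputs and put $X_i=\{c_i,c_{i+N}\}$. Call a variable of $v$ *far* if it lies outside $X_0\cup X_1\cup\{y_0\}$. The variables *beyond* $y_i$ are those of $X_j\cup\{y_j\}$ for $i<j<N$.

For $i\ge1$, let $S_i$ be the system of equations at positions $i,\dots,N-1$. Its solutions are obtained by choosing $X_0$ and $y_i,\dots,y_{N-1}$ freely. Flipping $y_{N-1}$ flips all of $X_i,\dots,X_{N-1}$. For $i\le N-2$, this has two consequences:

1. $S_i$ imposes no constraint on $X_0$ together with one further variable.
2. On $X_0\cup X_i\cup\{y_i\}$, it imposes only the parity of the four ring variables.

We show by induction that every learned clause with a far variable has *type* $i$ for some $1\le i\le N-2$. This means that, apart from its guard, it follows from $S_i$ and has exactly the variables $X_0\cup X_i\cup\{y_i\}$.

Assume this for the current database. The first far variable on the trail is either decided or propagated by a clause of type 1. In both cases $X_0\cup X_1$ is already assigned. Also, for $i\ge1$, no variable beyond $y_i$ is assigned before $y_i$. The first such variable could not be a decision, and every clause containing it contains $y_i$ or a second variable beyond $y_i$.

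The variable $y_0$ shares no clause with a far variable. Hence, once the current clause in a conflict analysis has no far variable, none returns. If the learned clause has a far variable, it follows that every used clause has a far variable of the current level. The unique current-level variable $z$ of the learned clause is also far.

Let $i\ge1$ be least such that $y_i$ is not assigned below the current level. We have $i\le N-2$, since otherwise propagation would have produced a conflict at a lower level. By propagation, $X_2,\dots,X_i$ are assigned at lower levels. So the far variables of the current level are $y_i$, which comes first, and all assigned variables beyond it.

Every used clause therefore has position or type at least $i$. The learned clause follows from $S_i$, and its non-selector variables lie in $X_0\cup X_i\cup\{z\}$.

If $z\ne y_i$, then $y_i$ is neither a pivot nor in the learned clause, so it occurs in no used clause. No used clause then has position or type $i$, and the learned clause lies on $X_0\cup\{z\}$. This contradicts consequence 1. Thus $z=y_i$, and by consequence 2 the clause has type $i$.

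A 1UIP clause is never already in the database, since it would have propagated earlier. The number of conflicts is therefore at most $1+3^m+2^m(3^5+2^5N)=O(n)$. ∎

### E. Proof of Theorem 5

Urquhart (1987) constructed, for infinitely many $N$, unsatisfiable CNFs $\Theta$ with $N$ variables and $O(N)$ clauses of bounded width, all of whose resolution refutations have length $2^{\Omega(N)}$. Call their variables $y_1,\dots,y_N$.

Take $m$ as in Theorem 1. Give each cell $v$ its own contradictory chain
$$C_1=d_1,\qquad C_i=\neg d_{i-1}\vee d_i\quad(1<i<N),\qquad C_N=\neg d_{N-1}.$$
Let *block* $(v,i)$ consist of the eight clauses obtained by adding to $G_v\vee C_i$ each sign pattern on $y_i$ and two new variables private to the block. Our formula is the conjunction of $\Theta$ and all blocks. It has $n=\Theta(RN)$ variables and $O(n)$ clauses, and the blocks alone have a refutation of length $O(n)$.

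We show that some block never enters a derivation. Let $t$ be the first conflict by which all of $y_1,\dots,y_N$ have been rewarded, and choose $y_i$ not rewarded before $t$. If there is no such conflict, put $t=\infty$ and choose a $y_i$ that is never rewarded.

Say that $v$ is *spoiled* once a clause of block $(v,i)$ has entered a derivation or has been among the rewarded clauses. Until then, the two private variables of the block are unrewarded and occur only in the block, always together. Whichever of them is assigned first must therefore be a decision.

A decision cannot be resolved away. So a derivation that spoils $v$ leaves a private variable in the learned clause, and some clause of the block must be rewarded. Spoiling a cell thus always rewards $y_i$, and no cell is spoiled before conflict $t$.

At most $R$ conflicts occur from $t$ until the next restart. By (F2), they spoil at most $2R$ cells. Some cell $v$ is therefore unspoiled when that restart occurs or the run ends. After the restart, its two private variables are unassigned. Deciding either would require all of $y_1,\dots,y_N$ to be assigned with no false clause, which is impossible because $\Theta$ is unsatisfiable. So $v$ is never spoiled.

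Set the selectors to $v$. In its chain, set $d_j=1$ for $j<i$ and $d_j=0$ for $j\ge i$. This satisfies every block except $(v,i)$, so the solver's refutation restricts to a refutation of $\Theta$. Each conflict contributes at most $n$ resolution steps. The number of conflicts is therefore at least $2^{\Omega(N)}/n=2^{\Omega(n/R)}$. ∎
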